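# The Optimal Estimation Error for Probit Regression and the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Chiang, and Studer bounded the optimal mean-squared error (MSE) in probit regression by the exact MSE of the best linear estimator. Under the Rasch model, their bound stays away from zero however many responses are collected. This paper bounds the optimal error from both sides. For every design matrix, bias, and Gaussian prior, the optimal error covariance equals an averaged inverse Fisher information matrix up to an explicit, nonasymptotic remainder, and never exceeds $5/4$ times that matrix. For the Rasch model with equal prior variances, the resulting MSE formula is asymptotically exact, uniformly over patterns of missing responses. For complete responses to $Q$ items, we find the rate and leading constant of the optimal MSE for all prior variances. The rate is $1/Q$ if and only if the ability variance is less than one plus the difficulty variance.

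## 1. Introduction

This paper studies how accurately the parameters of the Rasch model can be estimated when no restriction is placed on the estimator. The model (Rasch, 1960) is a standard description of binary responses in tests and surveys. In its probit form, user $u\in\{1,\dots,U\}$ answers item $i\in\{1,\dots,Q\}$ correctly with probability

$$
p(Y_{u,i}=1)=\Phi(a_u-d_i), \tag{1}
$$

and $Y_{u,i}=-1$ otherwise. Here $a_u$ is an ability and $d_i$ is a difficulty. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

Test design calls for an error analysis that is available before any response is collected. Lan, Chiang, and Studer (2018b) gave one by computing the MSE of the linear minimum MSE (L-MMSE) estimator. For independent $\mathcal N(0,\sigma^2)$ parameters, its MSE per ability decreases, as $U,Q\to\infty$, to

$$
\sigma^2\Big(1-\frac{\rho}{\arcsin\rho}\Big)>0,\qquad \rho=\frac{\sigma^2}{2\sigma^2+1}. \tag{2}
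$$

Their analysis therefore cannot certify an accuracy below (2). It also gives no lower bound for nonlinear estimators.

### 1.1. Contributions

We work under the assumptions of the main theorem of Lan et al. (2018b) and prove nonasymptotic upper and lower bounds on the full error covariance of the optimal estimator. The bounds hold at every signal-to-noise ratio (SNR) and require no relation between the dimension and the sample size. They extend to the logit link, which the L-MMSE analysis does not cover.

We then apply them to the Rasch model. First, if the two prior variances differ by less than one, the upper and lower MSE bounds have ratio tending to one as the minimum number of responses per user and item grows. This holds whichever responses are missing. Second, for complete data and arbitrary variances, we replace the floor (2) by the leading term of the optimal MSE, which has three distinct regimes.

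## 2. Rasch Model and Probit Regression

The general probit model is

$$
y=\operatorname{sign}(Dx+b+w),\qquad x\sim\mathcal N(\bar x,C_x). \tag{3}
$$

The matrix $D\in\mathbb R^{M\times N}$ has rows $r_m^T$, the bias $b$ is known, $C_x$ is positive definite, and $w$ is standard normal and independent of $x$. For the Rasch model, take $x=(a,d)$ and $b=0$, with one row $e_u-e_i$ for each observed pair. Here $e_u$ and $e_i$ are the coordinate vectors of user $u$ and item $i$.

### 2.1. Estimators

The posterior mean (PM) $\hat x=\mathbb E[x\mid y]$ has error covariance

$$
P=\mathbb E\big[(x-\hat x)(x-\hat x)^T\big]=\mathbb E\operatorname{Cov}(x\mid y).
$$

The error matrix of any other estimator dominates $P$ in the positive semidefinite order $\preceq$. Thus $\operatorname{tr}P$ is the optimal MSE. The posterior is a unified skew-normal distribution (Durante, 2019), whose moments involve $M$-dimensional Gaussian orthant probabilities. The L-MMSE estimator (Lan et al., 2018a,b) avoids these by optimizing over affine functions of $y$.

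### 2.2. Existing Performance Guarantees

Barbier et al. (2019) found the limiting optimal error for i.i.d. random designs with $M$ proportional to $N$. Posterior normality is known for a single ability with known items (Chang and Stout, 1993), and for canonical generalized linear models with $N^2\ll M$ (Katsevich, 2023). The Rasch design is structured and always has $N^2\ge4M$.

For the logit Rasch model with deterministic parameters, error rates and limit distributions are given by Nguyen and Zhang (2022), Chen et al. (2023), and Yang and Ma (2024). Related results for pairwise comparisons use effective resistances (Hendrickx et al., 2019; Han et al., 2026). These guarantees depend on the range of the parameters. Under a Gaussian prior the range is unbounded, and we will see that extreme abilities can determine the rate.

Our upper bounds start from the variance inequality of Brascamp and Lieb (1976). Our lower bounds start from the weighted van Trees inequality (Bobrovsky et al., 1987; Gill and Levit, 1995). Using inverse information as the weight goes back to Borovkov and Sakhanenko (1980), and Aharon and Tabrikian (2024) develop this choice for vector parameters. What we add is a dimension-free comparison of both inequalities with one matrix, and the sharp analysis of the Rasch model.

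## 3. Main Results

Let

$$
J(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}
$$

be the Fisher information of one response. The following theorem is proved in Appendix A.

**Theorem 1.** *In model (3), put $t_m=r_m^Tx+b_m$ and define*

$$
\begin{aligned}
G&=\Big(C_x^{-1}+\sum_m J(t_m)\,r_mr_m^T\Big)^{-1},& v_m&=r_m^TGr_m,\\
F&=\mathbb E[G],& R&=\mathbb E\Big[\sum_m t_m^2J(t_m)\,v_m\,Gr_mr_m^TG\Big].
\end{aligned}
$$

*Then the optimal error covariance satisfies*

$$
F-R\preceq P\preceq F+R. \tag{4}
$$

*Furthermore, let $S=\max_m r_m^TC_xr_m$ and $\ell=4\log(2+MS)$. Then*

$$
R\preceq \ell\,\mathbb E\big[(\max_m v_m)\,G\big] \tag{5}
$$

*and*

$$
\frac{F}{1+\ell S}\preceq P\preceq\frac54F. \tag{6}
$$

The number $S$ is the largest SNR of a single observation. At any fixed SNR, (6) determines the optimal error in every direction and on every design up to a factor $O(\log M)$. By (4) and (5), the factor is close to one when the local variances $v_m$ are small compared with $1/\ell$.

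**Remark 1.** The matrices $F$ and $R$ are averages over the prior alone. They can be evaluated without responses and without posterior sampling.

The same proof handles the logit link.

**Corollary 2.** *Suppose instead that $p(y_m\mid x)=(1+e^{-y_mt_m})^{-1}$, and define $G$, $v_m$, and $F$ using $J(t)=e^t/(1+e^t)^2$. Then*

$$
F-\mathbb E\big[(\max_m v_m)\,G\big]\preceq P\preceq F
\qquad\text{and}\qquad
P\succeq\frac{F}{1+S}.
$$

We now return to the probit Rasch model and treat unknown and known difficulties in turn. Unless stated otherwise, the parameters are independent, with $a_u\sim\mathcal N(0,\sigma_a^2)$ and $d_i\sim\mathcal N(0,\sigma_d^2)$. The symbols $c,C,\delta$ denote positive constants depending only on $\sigma_a,\sigma_d>0$.

### 3.1. First Case: Unknown Difficulties

We first show that Theorem 1 is asymptotically exact for arbitrary missing data. The proof is in Appendix C.

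**Theorem 3.** *Assume $|\sigma_a^2-\sigma_d^2|<1$. Fix any set of observed user–item pairs in which every user and every item occurs at least $k\ge1$ times. Then*

$$
|\operatorname{tr}P-\operatorname{tr}F|\le\operatorname{tr}R\le Ck^{-\delta}\operatorname{tr}F.
$$

The constants do not depend on $U$, $Q$, or the pattern. No balance, connectivity, or spectral gap is required. The hypothesis includes the equal-variance setting of Lan et al. (2018b) at every SNR.

For complete data, the optimal MSE of one ability, $\mathrm{MSE}_a=P_{uu}$, has an explicit leading term. Define

$$
\tau^2=1+\sigma_d^2,\qquad
\gamma=\frac{\tau^2}{\sigma_a^2},\qquad
\Lambda=\Big(\frac U{\sigma_a^2}+\frac Q{\sigma_d^2}\Big)^{-1},\qquad
\bar J(a)=\mathbb E_d[J(a-d)].
$$

The next result is proved in Appendix D. Exchanging users and items gives the corresponding result for difficulties.

**Theorem 4.** *Assume that all $UQ$ responses are observed.*

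*(i) If $\gamma>1$, then $K=\mathbb E[1/\bar J(a)]$ is finite, and for all $U,Q\ge1$,*

$$
\Big|\mathrm{MSE}_a-\Lambda-\frac KQ\Big|\le\frac{C}{Q\min(U,Q)^{\delta}},
\qquad
\mathrm{MSE}_a\le\frac{2\tau^2}{Q\sqrt{1-1/\gamma}}. \tag{7}
$$

*(ii) If $\gamma=1$, then for all $U\ge1$ and $Q\ge3$,*

$$
\Big|\mathrm{MSE}_a-\frac{\tau^2\log\log Q}{Q}\Big|\le\frac CQ.
$$

*(iii) If $\gamma<1$, then as $Q\to\infty$, uniformly in $U\ge1$,*

$$
\mathrm{MSE}_a=(1+o(1))\,
\frac{\tau^2\,\pi\,\Gamma(\gamma)\,(4\pi)^{(\gamma-1)/2}}{\sqrt\gamma\,\sin(\pi\gamma)}\;
Q^{-\gamma}(\log Q)^{(\gamma-3)/2}.
$$

**Remark 2.** The term $\Lambda$ is the variance of the common shift of all parameters, about which the responses carry no information. In case (iii), the error is dominated by users whose answers are almost all correct or almost all incorrect. In cases (ii) and (iii), an estimator based only on the user's number of correct answers attains the leading term.

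### 3.2. Second Case: Known Difficulties

With known difficulties, each ability is estimated separately. The first part of the next corollary is Theorem 1 with $N=1$. The second is proved together with Theorem 4.

**Corollary 5.** *Let $d_1,\dots,d_Q$ be known, let $a\sim\mathcal N(\bar a,\sigma_a^2)$, and put $G(a)=\big(\sigma_a^{-2}+\sum_iJ(a-d_i)\big)^{-1}$. The optimal MSE satisfies*

$$
\big|\mathrm{MSE}-\mathbb E[G(a)]\big|\le\mathbb E\Big[G(a)^3\sum_i(a-d_i)^2J(a-d_i)\Big].
$$

*If $\bar a=0$ and this MSE is averaged over independent $\mathcal N(0,\sigma_d^2)$ difficulties, then Theorem 4 holds with $\Lambda$ replaced by $0$ and $\min(U,Q)$ replaced by $Q$.*

Thus, for large $U$ and $Q$, the only first-order cost of not knowing the difficulties is $\Lambda$.

## 4. Tightness of the Bounds

### 4.1. Comparison with the L-MMSE Bound

For $\sigma_a=\sigma_d=\sigma$, Theorem 4 gives

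$$
\mathrm{MSE}_a=(1+o(1))\Big(\frac{\sigma^2}{U+Q}+\frac KQ\Big)
$$

as $U,Q\to\infty$ at any relative rate. The L-MMSE bound is always at least (2), so it exceeds the optimal MSE by a factor of order $Q$.

The improvement is also explicit at finite sizes, because (7) gives $\mathrm{MSE}_a\le2(1+\sigma^2)^{3/2}/Q$. For $\sigma^2=5$, this is below the floor $0.183\ldots$ for every $Q\ge161$ and every $U$. For small problems or very large SNR, the L-MMSE bound can be the smaller one, and one should use the minimum of the two.

### 4.2. Limits of the Fisher Information Formula

The logarithm in Theorem 1 and the variance condition in Theorem 3 reflect a real gap between $F$ and $P$. Appendix E proves the following.

**Proposition 6.** *If $\sigma_a^2-\sigma_d^2>1$ and all $M=Q^2$ responses of $U=Q$ users are observed, then, for large $M$,*

$$
\operatorname{tr}F\ge c\,(\log M)^{1-\gamma}\operatorname{tr}P.
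$$

Hence the threshold $1$ in Theorem 3 cannot be increased. Since $\gamma$ can be arbitrarily small, the factor $1+\ell S$ in (6) cannot be replaced by $C(S)(\log M)^{1-\epsilon}$ for any fixed $\epsilon>0$.

## 5. Conclusions

We have bounded the optimal error covariance in probit regression from both sides, for arbitrary designs and Gaussian priors. For the Rasch model with complete data, we obtained the leading term of the optimal MSE for every fixed pair of prior variances. An explicit formula accurate within a universal factor on all designs, including the noiseless limit, is left for future work.

## A. Proofs of Theorem 1 and Corollary 2

Put $\lambda=\varphi/\Phi$ and

$$
h(t)=-(\log\Phi)''(t)=-\lambda'(t)=\lambda(t)\big(t+\lambda(t)\big).
$$

We use the facts that $0<h<1$ and that $\lambda$ is convex, so that $h$ is decreasing (Sampford, 1953). Note that

$$
J(t)=\lambda(t)\lambda(-t)=\varphi(t)\big(\lambda(t)+\lambda(-t)\big).
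$$

**Lemma 7.** *Let $t\in\mathbb R$, and let $y=\pm1$ with probabilities $\Phi(\pm t)$. Then:*

- *(a) $\mathbb E\,h(yt)=J(t)$ and $\operatorname{Var}h(yt)\le(4/\pi^2)\,t^2J(t)$;*
- *(b) $|J'(t)|\le|t|J(t)$;*
- *(c) $\max\{|t|,\sqrt{8/\pi}\}\,\varphi(t)\le J(t)\le(|t|+1.6)\,\varphi(t)\le e^{-t^2/4}$;*
- *(d) $h(\pm t)\ge\frac45J(t)$.*

*Proof.* By symmetry, assume $t\ge0$. Set $\kappa(t)=\lambda(-t)-\lambda(t)-t$. Direct substitution gives

$$
h(t)-J(t)=-\lambda(t)\kappa(t),\qquad
h(-t)-J(t)=\lambda(-t)\kappa(t),\qquad
(\log J)'(t)=\kappa(t)-t.
$$

Hence $h(yt)$ has mean $J(t)$ and variance $J(t)\kappa(t)^2$. Since $h(-t)\ge h(t)$, we have $\kappa(t)\ge0$. Also $\kappa(0)=0$ and $\kappa'(t)=h(t)+h(-t)-1\le h(0)=2/\pi$. Thus $0\le\kappa(t)\le2t/\pi$, which proves (a) and (b).

The function $J/\varphi=\lambda(t)+\lambda(-t)$ equals $\sqrt{8/\pi}<1.6$ at zero, has derivative in $[0,1]$, and exceeds $\lambda(-t)>t$. Moreover, $(t+1.6)e^{-t^2/4}\le\sqrt{2/e}+1.6<\sqrt{2\pi}$. This proves (c).

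For (d), it suffices to show $t+\lambda(t)\ge\frac45\lambda(-t)$. To four decimals, $\lambda(0)=0.7979$, $\lambda(1)=0.2876$, and $\lambda(-2)=2.3732$. For $t\ge2$, we have $\lambda(-t)\le t+0.38\le5t/4$.

On $[0,2]$, the convex function $t+\lambda(t)$ lies above its tangent at $1$. This tangent exceeds $0.65$ at $0$ and $1.91$ at $2$. The convex function $\frac45\lambda(-t)$ is below $0.64$ at $0$ and below $1.90$ at $2$, so it lies below the tangent throughout the interval. ∎

**Upper bounds.** For fixed $y$, let $V(x)=-\log p(x,y)$. Its Hessian is

$$
H=C_x^{-1}+\sum_mh(y_mt_m)\,r_mr_m^T.
$$

The Brascamp–Lieb inequality states that, under a probability density proportional to $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$,

$$
\operatorname{Var}f\le\mathbb E\big[\nabla f^T(\nabla^2V)^{-1}\nabla f\big]
$$

for every square-integrable $C^1$ function $f$. Applying it to linear functions gives

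$$
\operatorname{Cov}(x\mid y)\preceq\mathbb E[H^{-1}\mid y],\qquad P\preceq\mathbb E[H^{-1}]. \tag{8}
$$

By Lemma 7(d), $H^{-1}\preceq\frac54G$ for all $x$ and $y$. This proves the upper bound in (6).

With $\Delta=H-G^{-1}$, we also have

$$
H^{-1}=G-G\Delta G+G\Delta H^{-1}\Delta G\preceq G-G\Delta G+\tfrac54\,G\Delta G\Delta G.
$$

Given $x$, the responses are independent. By Lemma 7(a), $\mathbb E[\Delta\mid x]=0$ and

$$
\mathbb E[\Delta G\Delta\mid x]=\sum_m\operatorname{Var}\big(h(y_mt_m)\mid x\big)\,v_m\,r_mr_m^T.
$$

Therefore $P\preceq F+(5/\pi^2)R\preceq F+R$.

**Lower bounds.** We first derive the form of the van Trees inequality that we need. Let $g:\mathbb R^N\to\mathbb R^N$ be smooth and bounded, with bounded first and second derivatives. Write $g'$ for its Jacobian and put $Z=g^T\nabla V-\operatorname{div}g$.

The posterior has Gaussian tails and $\nabla V$ grows at most linearly. Integration by parts therefore gives $\mathbb E[fZ\mid y]=\mathbb E[g^T\nabla f\mid y]$ whenever $f$ and $\nabla f$ grow at most polynomially. Taking $f=\theta^T(x-\hat x)$ for a fixed vector $\theta$ yields $\mathbb E[fZ]=\mathbb E[\theta^Tg]$. Taking $f=Z$ yields

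$$
\begin{aligned}
\mathbb E Z^2&=\mathbb E\big[g^THg+(g'g)^T\nabla V-g^T\nabla\operatorname{div}g\big]\\
&=\mathbb E\big[g^TG^{-1}g+\operatorname{tr}(g'g')\big].
\end{aligned}
$$

The second line uses $\mathbb E[H\mid x]=G^{-1}$, another integration by parts, and the identity $\operatorname{div}(g'g)=\operatorname{tr}(g'g')+g^T\nabla\operatorname{div}g$. Expanding $\mathbb E(\theta^T(x-\hat x)-Z)^2\ge0$, we obtain

$$
\theta^TP\theta\ge\mathbb E\big[2\theta^Tg-g^TG^{-1}g-\operatorname{tr}(g'g')\big]. \tag{9}
$$

Choose $g=G\theta$, which is admissible because $J$, $J'$, and $J''$ are bounded. Write $J_m=J(t_m)$ and $c_m=(J'(t_m)/J_m)\,r_m^Tg$. Then $g'=-\sum_mc_mJ_mGr_mr_m^T$, and

$$
\begin{aligned}
\operatorname{tr}(g'g')&=\sum_{m,n}c_mc_nJ_mJ_n(r_m^TGr_n)^2\\
&\le\sum_mc_m^2J_m\sum_nJ_n(r_m^TGr_n)^2
\le\sum_mc_m^2J_mv_m.
\end{aligned} \tag{10}
$$

Here we used $2c_mc_n\le c_m^2+c_n^2$ and $\sum_nJ_nr_nr_n^T\preceq G^{-1}$. By Lemma 7(b), the expectation of (10) is at most $\theta^TR\theta$. Applying (9) to $sg$ gives

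$$
P\succeq2sF-s^2(F+R)\qquad\text{for all }s\in\mathbb R. \tag{11}
$$

The choice $s=1$ completes the proof of (4).

**The remainder.** Lemma 7(c) implies that, for every $L\ge0$,

$$
t^2J(t)\le LJ(t)+(t^2-L)_+e^{-t^2/4}\le LJ(t)+2e^{-L/4}. \tag{12}
$$

Take $L=\ell$. Since $(r_m^Tg)^2\le S\,g^TC_x^{-1}g$ and $\ell>2$,

$$
\sum_mt_m^2J_m(r_m^Tg)^2\le\ell\sum_mJ_m(r_m^Tg)^2+2g^TC_x^{-1}g\le\ell\,\theta^TG\theta.
$$

This proves (5). As $v_m\le S$, it follows that $R\preceq\ell SF$. Taking $s=1/(1+\ell S)$ in (11) completes the proof of (6).

**The logit link.** Here $H=G^{-1}$, so (8) gives $P\preceq F$. Since $|J'|\le J$, the right side of (10) is at most $(\max_mv_m)\,\theta^TG\theta$. Hence (11) holds with $\mathbb E[(\max_mv_m)G]\preceq SF$ in place of $R$. Take $s=1$ and $s=1/(1+S)$. ∎

## B. Auxiliary Estimates for the Rasch Model

**Flows.** Let $j$ range over users and items, and let $\sigma_j^2$ be the corresponding prior variance. For weights $\omega_m\in(0,1]$, put $H_\omega=C_x^{-1}+\sum_m\omega_mr_mr_m^T$. If $\theta=q+\sum_mf_mr_m$, then

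$$
\theta^TH_\omega^{-1}\theta\le\sum_j\sigma_j^2q_j^2+\sum_m\frac{f_m^2}{\omega_m}. \tag{13}
$$

This is Thomson's principle for electrical networks. It follows by applying Cauchy–Schwarz to $\theta^Tg=q^Tg+\sum_mf_mr_m^Tg$ with $g=H_\omega^{-1}\theta$.

For a user $u$, let $W_u=\sum_i\omega_{ui}$ and $B_u=(\sigma_a^{-2}+W_u)^{-1}$. Take $\theta=e_u$, set $f_{ui}=B_u\omega_{ui}$, and set all other flows to zero. Then $q_u=B_u/\sigma_a^2$ and $q_i=f_{ui}$. Consequently,

$$
\sigma_a^2q_u^2+\sum_i\frac{f_{ui}^2}{\omega_{ui}}=B_u,\qquad
\sum_if_{ui}^2\le B_u,\qquad
(H_\omega^{-1})_{uu}\le\tau^2B_u. \tag{14}
$$

**Average information.** From now on, write $z=a/\tau$, so that $z\sim\mathcal N(0,1/\gamma)$. Completing the square gives

$$
\mathbb E_d[\varphi(a-d)f(a-d)]=\tau^{-1}\varphi(z)\,\mathbb Ef(T),\qquad T\sim\mathcal N(z/\tau,\sigma_d^2/\tau^2),
$$

for $f\ge0$. With Lemma 7(b) and (c), this yields

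$$
\begin{gathered}
\bar J(a)\ge c(1+|z|)\varphi(z),\qquad
\big|\bar J(a)-\tau^{-2}|z|\varphi(z)\big|\le C\varphi(z),\\
|\bar J'(a)|\le C(1+z^2)\varphi(z)\le C(1+|z|)\bar J(a).
\end{gathered} \tag{15}
$$

In particular,

$$
\mathbb E\big[(1+z^2)\bar J(a)^{-p}\big]<\infty\qquad\text{for }0<p<\gamma. \tag{16}
$$

**Lemma 8.** *Fix $1<p<\min(2,\gamma)$. Suppose user $u$ answers $n\ge1$ items, and let the weights be either $\omega_m=J(t_m)$ or $\omega_m=h(y_mt_m)$. Then, with $C$ also depending on $p$,*

$$
\mathbb EB_u^p\le Cn^{-p},\qquad \mathbb EB_u\le K/n+Cn^{-p}.
$$

*Proof.* Given $a_u$, the weights $\omega_{ui}$ are i.i.d. in $(0,1]$. Their sum $W$ has mean $\mu=n\bar J(a_u)$ and variance at most $\mu$. Chernoff's bound gives $\Pr(W<\mu/2\mid a_u)\le e^{-\mu/8}$. Since $B_u\le\sigma_a^2$,

$$
\mathbb E[B_u^p\mid a_u]\le(2/\mu)^p+\sigma_a^{2p}e^{-\mu/8}\le C\mu^{-p}.
$$

We also have the pointwise bound

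$$
B_u\le\frac1\mu-\frac{W-\mu}{\mu^2}+\frac{2(W-\mu)^2}{\mu^3}+\sigma_a^2\,\mathbf 1\{W<\mu/2\}.
$$

It gives $\mathbb E[B_u\mid a_u]\le\mu^{-1}+C\mu^{-p}$ when $\mu\ge1$. When $\mu<1$, the same bound follows from $B_u\le\sigma_a^2$. Now average over $a_u$ and use (16). ∎

## C. Proof of Theorem 3

The first inequality follows from (4). By hypothesis, both $\gamma$ and $\gamma'=(1+\sigma_a^2)/\sigma_d^2$ exceed one. Fix $1<p<\min(2,\gamma,\gamma')$ and set $\delta=(p-1)/(2p+2)$.

Let $k_j\ge k$ be the number of observed pairs containing $j$, and let $W_j=\sum_{m\ni j}J_m$. Equation (14) and Lemma 8 apply to users and, by symmetry, to items. They give

$$
G_{jj}W_j\le C,\qquad\mathbb EG_{jj}^p\le Ck_j^{-p}. \tag{17}
$$

Also $G_{jj}\ge1/(G^{-1})_{jj}\ge c/k_j$, so

$$
\sum_jk_j^{-1}\le C\operatorname{tr}F. \tag{18}
$$

We have $v_m\le2\sum_{j\in m}G_{jj}$ and $\|Gr_m\|\le C$. Applying (12) with $L_j=12\log(2k_j)$ gives

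$$
\operatorname{tr}R\le2\,\mathbb E\sum_jL_jG_{jj}\sum_{m\ni j}J_m\|Gr_m\|^2+C\sum_jk_j^{-2}. \tag{19}
$$

By (18), the last term is at most $Ck^{-1}\operatorname{tr}F$.

Split the first sum according to whether $L_jG_{jj}\le k^{-\delta}$. Each pair has two endpoints, and $\sum_mJ_m\|Gr_m\|^2\le\operatorname{tr}G$. The indices satisfying the condition therefore contribute at most $4k^{-\delta}\operatorname{tr}F$.

Every other index contributes at most $CL_jG_{jj}W_j\le CL_j$. By Markov's inequality and (17), their expected total is at most

$$
C\sum_jL_j^{1+p}k^{p\delta}k_j^{-p}
\le Ck^{p\delta-(p-1)/2}\sum_jk_j^{-1}
\le Ck^{-\delta}\operatorname{tr}F.
$$

Substituting these bounds in (19) proves the theorem. ∎

## D. Proofs of Theorem 4 and Corollary 5

Consider user $1$ and write $a=a_1$. Let $\mathrm{MSE}_-$ be the optimal MSE when the random difficulties are revealed. Let $X$ be the number of incorrect answers of this user, and put $\mathrm{MSE}_+=\mathbb E\operatorname{Var}(a\mid X)$. Neither MSE depends on $U$, and

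$$
\mathrm{MSE}_-\le\mathrm{MSE}_a\le\mathrm{MSE}_+. \tag{20}
$$

After the difficulties are integrated out, the responses of user $1$ follow (3) with $N=1$, $r_m=1/\tau$, and $t_m=z$. We call this the *marginal model*. The count $X$ is sufficient in it, so its optimal MSE is $\mathrm{MSE}_+$.

Put $\beta(a)=(\sigma_a^{-2}+Q\bar J(a))^{-1}$. By (15), $|\beta'|\le C(1+|z|)\beta$. Applying (9) with $g=\beta$ for fixed difficulties, and then averaging over them, gives

$$
\mathrm{MSE}_-\ge\mathbb E\beta-C\,\mathbb E[(1+z^2)\beta^2]. \tag{21}
$$

### D.1. The Case $\gamma>1$

The constant $K$ is finite by (16). In the marginal model, (6) and Lemma 7(c) give

$$
\mathrm{MSE}_+\le\frac{5\tau^2}{4Q}\,\mathbb E\frac1{J(z)}
\le\frac{5\pi\tau^2}{8Q}\,\mathbb Ee^{z^2/2}
\le\frac{2\tau^2}{Q\sqrt{1-1/\gamma}}.
$$

This is the second bound in (7). For the first, fix $1<p<\min(2,\gamma)$.

**Lower bound.** With $\mu=Q\bar J(a)$, we have $\beta\le\min(\sigma_a^2,1/\mu)$. Hence

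$$
\beta^2\le C\mu^{-p},\qquad 0\le\mu^{-1}-\beta=\frac{\beta}{\sigma_a^2\mu}\le C\mu^{-p}.
$$

By (16) and (21), $\mathrm{MSE}_-\ge K/Q-CQ^{-p}$. Conversely, (8) and Lemma 8 give $\mathrm{MSE}_-\le K/Q+CQ^{-p}$. This proves the claim for known difficulties.

For unknown difficulties, use (9) with $\theta=e_1$ and $g=\Lambda\mathbf 1+\beta(a)e_1$, where $\mathbf 1$ is the all-ones vector. Since $r_m^T\mathbf 1=0$ and $\mathbf 1^TC_x^{-1}\mathbf 1=1/\Lambda$,

$$
\mathrm{MSE}_a\ge\Lambda+\Big(1-\frac{2\Lambda}{\sigma_a^2}\Big)\mathbb E\beta-\mathbb E(\beta')^2
\ge\Lambda+\frac KQ-CQ^{-p}.
$$

The last step uses $\Lambda\le\sigma_d^2/Q$.

**Upper bound.** Let $n=\min(U,Q)$. Since $\mathrm{MSE}_a\le C/Q$, we may assume that $n$ is large. Set $T=\frac12\sqrt{\log n}$ and

$$
\mathcal U=\{u\ne1:|a_u|\le T\},\qquad\mathcal Q=\{i:|d_i|\le T\},
$$

with sizes $U'$ and $Q'$. The expected fractions of excluded users and items are at most $Cn^{-2\eta}$ for some $\eta>0$ depending only on the variances. By Markov's inequality, the event

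$$
\mathcal E=\{U'\ge(1-n^{-\eta})U,\ \ Q'\ge(1-n^{-\eta})Q\}
$$

has probability at least $1-Cn^{-\eta}$.

On $\mathcal E$, we apply (13) with $\theta=e_1$ and $\omega_m=h(y_mt_m)$. Keep the flows $f_{1i}=B_1\omega_{1i}$ from (14), and define

$$
\alpha=\sum_{i\in\mathcal Q}f_{1i}\le1,\qquad
\Lambda'=\Big(\frac{U'}{\sigma_a^2}+\frac{Q'}{\sigma_d^2}\Big)^{-1}.
$$

Add the flows

$$
f_{ui}=\frac{\alpha\Lambda'/\sigma_d^2-f_{1i}}{U'}\qquad(u\in\mathcal U,\ i\in\mathcal Q).
$$

Then $q_j=\alpha\Lambda'/\sigma_j^2$ for every $j\in\mathcal U\cup\mathcal Q$. These coordinates contribute $\alpha^2\Lambda'\le\Lambda'$ to (13).

On $\mathcal U\times\mathcal Q$, Lemma 7(c) and (d) give $\omega_{ui}\ge\frac12e^{-2T^2}=\frac12n^{-1/2}$. Since $0\le\alpha\Lambda'/\sigma_d^2\le\alpha/Q'$, we also have

$$
\sum_{i\in\mathcal Q}\big(f_{1i}-\alpha\Lambda'/\sigma_d^2\big)^2\le\sum_{i\in\mathcal Q}f_{1i}^2\le B_1.
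$$

Thus, on $\mathcal E$,

$$
(H^{-1})_{11}\le B_1+\Lambda'+\frac{2\sqrt n}{U'}B_1+\sigma_d^2\sum_{i\notin\mathcal Q}f_{1i}^2.
$$

Here $\Lambda'\le\Lambda+Cn^{-\eta}/Q$, $U'\ge n/2$, and

$$
\sum_{i\notin\mathcal Q}f_{1i}^2\le\min\big(B_1,\,B_1^2Qn^{-\eta}\big)\le B_1^p\,(Qn^{-\eta})^{p-1}.
$$

Outside $\mathcal E$, we use $(H^{-1})_{11}\le\tau^2B_1$. Hölder's inequality and Lemma 8 bound this contribution by $CQ^{-1}n^{-\eta(1-1/p)}$. Taking expectations with Lemma 8 and using (8), we obtain

$$
\mathrm{MSE}_a\le\Lambda+K/Q+CQ^{-1}n^{-\delta}.
$$

### D.2. The Case $\gamma=1$

Now $z$ is standard normal, and it suffices to consider large $Q$. Let $j(z)$ be either $\bar J(\tau z)$ or $J(z)/\tau^2$, and put $\beta_j=(\sigma_a^{-2}+Qj(z))^{-1}$. In both cases,

$$
j(z)\ge c(1+|z|)\varphi(z),\qquad j(z)=\big(\tau^{-2}|z|+O(1)\big)\varphi(z).
$$

Let $\zeta_1>1$ solve $Q\zeta_1\varphi(\zeta_1)=1$, so that $\zeta_1^2\sim2\log Q$. Then

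$$
\mathbb E\big[(1+z^2);\,|z|>\zeta_1\big]\le C\zeta_1\varphi(\zeta_1)=\frac CQ
$$

and

$$
\mathbb E\Big[\frac{1+z^2}{(Qj(z))^2};\,|z|\le\zeta_1\Big]
\le\frac C{Q^2}\int_0^{\zeta_1}\frac{dz}{\varphi(z)}
\le\frac{C}{Q^2\zeta_1\varphi(\zeta_1)}=\frac CQ.
$$

We have $\beta_j\le\sigma_a^2$ and $0\le(Qj)^{-1}-\beta_j\le\sigma_a^{-2}(Qj)^{-2}$. It follows that $\mathbb E[(1+z^2)\beta_j^2]=O(1/Q)$ and

$$
\mathbb E\beta_j=\frac1Q\int_{-\zeta_1}^{\zeta_1}\frac{\varphi(z)}{j(z)}\,dz+O(1/Q)
=\frac{\tau^2\log\log Q+O(1)}Q.
$$

The first choice of $j$, together with (21), gives the required lower bound on $\mathrm{MSE}_-$. For the second choice, the marginal model has $F=\mathbb E\beta_j$ and $R\le\mathbb E[z^2\beta_j^2]$. Hence (4) gives the matching upper bound on $\mathrm{MSE}_+$. Apply (20).

### D.3. The Case $\gamma<1$

**Rescaling.** Given $z$, the count $X$ is binomial with $Q$ trials and probability $\Phi(-z)$. Let $\zeta$ solve $Q\Phi(-\zeta)=1$, and define

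$$
s=\zeta(\zeta-z),\qquad
\xi(s)=\frac{\zeta^2-z^2}2=s-\frac{s^2}{2\zeta^2},\qquad
\varepsilon_Q=\frac{\tau^2}{\zeta^2}\,\Phi(-\sqrt\gamma\,\zeta).
$$

Note that $z\ge0$ exactly when $s\le\zeta^2$. We have $\xi(s)\le s$ everywhere and $\xi(s)\ge s/2$ on $[0,\zeta^2]$.

Let $f_Q$ be the density of $s$ divided by $\Phi(-\sqrt\gamma\zeta)$. Using $\lambda(-t)\sim t$ as $t\to\infty$, we have

$$
f_Q(s)=(1+o(1))\,\gamma e^{\gamma\xi(s)},\qquad
Q\Phi(-z)=e^{\xi(s)}\frac{\lambda(-\zeta)}{\lambda(-z)}, \tag{22}
$$

where the $o(1)$ does not depend on $s$. In particular, $Q\Phi(-z)\ge e^{\xi(s)}$ for $s\ge0$. By the Poisson limit of the binomial distribution, for each fixed $k\ge0$,

$$
f_Q(s)\Pr(X=k\mid s)\longrightarrow\nu_k(s):=\frac\gamma{k!}\,e^{(k+\gamma)s-e^s} \tag{23}
$$

locally uniformly in $s$.

Let $\psi=\Gamma'/\Gamma$. Differentiating the gamma integral gives

$$
A_k:=\min_{s_0}\int(s-s_0)^2\nu_k(s)\,ds=\frac{\gamma\,\Gamma(k+\gamma)\,\psi'(k+\gamma)}{k!},
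$$

with minimizer $s_0=\psi(k+\gamma)$. We sum over $k$ using $\psi'(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$ and the binomial series, and then integrate by parts:

$$
A:=\sum_{k\ge0}A_k
=\gamma\Gamma(\gamma)\int_0^\infty\frac{te^t\,dt}{(e^t-1)^{1+\gamma}}
=\Gamma(\gamma)\int_0^\infty\frac{dt}{(e^t-1)^\gamma}
=\frac{\pi\Gamma(\gamma)}{\sin\pi\gamma}.
$$

Since $\zeta^2\sim2\log Q$ and $\varphi(\zeta)\sim\zeta/Q$,

$$
2\varepsilon_Q\sim\tau^2\gamma^{-1/2}(4\pi)^{(\gamma-1)/2}\,Q^{-\gamma}(\log Q)^{(\gamma-3)/2}.
$$

By (20), it remains to prove

$$
\limsup_{Q\to\infty}\frac{\mathrm{MSE}_+}{\varepsilon_Q}\le2A\le\liminf_{Q\to\infty}\frac{\mathrm{MSE}_-}{\varepsilon_Q}. \tag{24}
$$

**Upper bound.** For fixed $k$,

$$
\frac{\mathbb E[\operatorname{Var}(a\mid X);X=k]}{\varepsilon_Q}
\le\int\big(s-\psi(k+\gamma)\big)^2f_Q(s)\Pr(X=k\mid s)\,ds\longrightarrow A_k. \tag{25}
$$

To justify the limit, note that $f_Q(s)\le Ce^{\gamma s}$ and that $\Pr(X=k\mid s)\le C_ke^{-Q\Phi(-z)/4}$ for $Q\ge2k$. On $[0,\zeta^2]$, the latter is at most $C_k\exp(-e^{s/2}/4)$. Dominated convergence therefore applies on $s\le\zeta^2$. On $s>\zeta^2$, the probability is at most $C_ke^{-Q/8}$, while $\int(1+s^2)f_Q(s)\,ds$ grows at most polynomially in $Q$. This part is negligible.

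By symmetry, (25) also bounds the contribution of $X=Q-k$.

Now fix $k_0\ge1$ and consider $k_0<X<Q-k_0$. Apply the conditional bound in (8) to the marginal model. With Lemma 7(d) and symmetry, this gives

$$
\mathbb E[\operatorname{Var}(a\mid X);\,k_0<X<Q-k_0]
\le\frac{5\tau^2}{2}\,\mathbb E\Big[\frac{\Pr(X>k_0\mid z)}{QJ(z)};\,z\ge0\Big].
$$

For $z\ge0$, we use three estimates:

- $J(z)\ge\lambda(-z)^2\Phi(-z)\ge c(1+z^2)\Phi(-z)$;
- $\Pr(X>k_0\mid z)\le\min\{1,Q\Phi(-z)/k_0\}$;
- $\zeta^2/(1+z^2)\le4+2|s|$, as seen by separating $z\ge\zeta/2$ from $z<\zeta/2$.

After division by $\varepsilon_Q$, the contribution is thus at most

$$
C\int_{-\infty}^{\zeta^2}(1+|s|)\,e^{\gamma\xi(s)}\min\Big\{\frac1{Q\Phi(-z)},\frac1{k_0}\Big\}\,ds.
$$

For $s\le0$, the integrand is at most $(1+|s|)e^{\gamma s}/k_0$. For $0\le s\le\zeta^2$, the minimum is at most $e^{-(1+\gamma)\xi(s)/2}k_0^{-(1-\gamma)/2}$, so the integrand is at most

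$$
(1+s)\,e^{-(1-\gamma)s/4}\,k_0^{-(1-\gamma)/2}.
$$

The integral is therefore at most $Ck_0^{-(1-\gamma)/2}$. Letting $Q\to\infty$ and then $k_0\to\infty$ proves the first inequality in (24).

**Lower bound.** Fix $L>0$ and $k\ge0$. We show that, given $X=k$, the revealed difficulties carry asymptotically no information about $s\in[-L,L]$. All estimates in this step are uniform over that interval.

Given $s$ and $X=k$, the set of incorrectly answered items is a uniformly random $k$-subset. Given this set as well, the difficulties are independent.

For a correctly answered item, the conditional density of $d$ relative to its prior is $\Phi(a-d)/\Phi(z)$. Its chi-squared divergence from the prior is

$$
\frac{\operatorname{Var}_d\Phi(d-a)}{\Phi(z)^2}
\le\frac{\Phi\big(-a/\sqrt{\sigma_d^2+1/2}\big)}{\Phi(z)^2}=o(1/Q).
$$

For the inequality, let $w,w'$ be independent standard normal variables and note that

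$$
\mathbb E_d\Phi(d-a)^2=\Pr(d-w>a,\ d-w'>a)\le\Pr\Big(d-\frac{w+w'}2>a\Big).
$$

The final estimate holds because $a^2\sim2\tau^2\log Q$ and $\sigma_d^2+1/2<\tau^2$. The joint law of these $Q-k$ difficulties consequently has chi-squared divergence at most $(1+o(1/Q))^Q-1=o(1)$ from the product prior.

For an incorrectly answered item, we condition on $d-w>a$. We can write $d$ as $(\sigma_d^2/\tau^2)(d-w)$ plus an independent $\mathcal N(0,\sigma_d^2/\tau^2)$ variable. Under the conditioning, the overshoot $d-w-a$ has mean $O(1/\zeta)$, and $a-\tau\zeta=-\tau s/\zeta\to0$. Hence the conditional law of $d$ is within $o(1)$ in total variation of $\mathcal N(\sigma_d^2\zeta/\tau,\sigma_d^2/\tau^2)$.

It follows that, given $s$ and $X=k$, the joint law of the difficulties and the user's responses is within $o(1)$ in total variation of a law $\Pi_{Q,k}$ that does not depend on $s$.

For any estimator $\hat a$ based on these data, let $\hat s$ be $\zeta(\zeta-\hat a/\tau)$ clipped to $[-L,L]$. On $|s|\le L$, clipping does not increase the loss and makes it bounded. By (23), uniformly over estimators,

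$$
\begin{aligned}
\frac{\mathbb E[(a-\hat a)^2;\,|s|\le L,\,X=k]}{\varepsilon_Q}
&\ge\mathbb E_{\Pi_{Q,k}}\int_{-L}^L(s-\hat s)^2\nu_k(s)\,ds-o(1)\\
&\ge\min_{s_0}\int_{-L}^L(s-s_0)^2\nu_k(s)\,ds-o(1).
\end{aligned}
$$

The reflected events, with $a$ replaced by $-a$ and $X$ by $Q-X$, satisfy the same bound. For $k\le k_0$ and large $Q$, all these events are disjoint. Sum over them, let $Q\to\infty$, and then let $L,k_0\to\infty$. This proves the second inequality in (24), and completes the proofs of Theorem 4 and Corollary 5. ∎

## E. Proof of Proposition 6

Let $\zeta_1$ be as in Appendix D.2. By (15), $Q\bar J(a)\le C$ when $z>\zeta_1$. Using $G_{11}\ge1/(G^{-1})_{11}$ and Jensen's inequality over the difficulties,

$$
F_{11}\ge\mathbb E\beta(a)\ge c\,\Phi(-\sqrt\gamma\,\zeta_1)\ge c\,Q^{-\gamma}(\log Q)^{-(1+\gamma)/2}.
$$

Theorem 4(iii) now gives $F_{11}\ge c(\log Q)^{1-\gamma}\,\mathrm{MSE}_a$. With users and items exchanged, (7) shows that the optimal MSE of each difficulty is $O(1/Q)=o(\mathrm{MSE}_a)$. Hence $\operatorname{tr}P\sim Q\,\mathrm{MSE}_a$, while $\operatorname{tr}F\ge QF_{11}$. Since $M=Q^2$, the claim follows. ∎
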